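# Unbiased and Optimal Estimation of Inner Products From Random Projections With Extra Vectors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Li, Kuang, Li and Kang estimate inner products in $\mathbb R^p$ from $k$ random projections, stored norms, and stored inner products with $n$ extra vectors. Their maximum likelihood estimator solves a cubic equation, and their main theorem bounds its asymptotic variance, which we write as $V/k$. We construct a closed-form estimator from the same projections and the same storage per data vector. It is exactly unbiased. With $d=p-n$, its variance is at most
$$V\Big(\frac1{k-7}-\frac1{d-7}\Big)$$
for every pair of vectors and every $8\le k\le d$, and it obeys a corresponding tail bound. We prove that no estimator using $k$ linear measurements, even if it is biased and the measurements are adaptive, can guarantee a mean squared error below $V(d-k-5)/(k(d-3))$. Finally, we study the choice of extra vectors. The top $n$ singular vectors of the data can be arbitrarily far from optimal, but the top $n+1$ always do at least as well as the best $n$ extra vectors.

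**INDEX TERMS** Control variates, inner products, minimax estimation, random projections, variance reduction.

## I. INTRODUCTION

Similarity search, clustering and classification require many inner products between the rows of a data matrix $M\in\mathbb R^{q\times p}$. Random projections lower the cost of each one from $O(p)$ to $O(k)$. One draws $R\in\mathbb R^{k\times p}$ with independent $\mathcal N(0,1)$ entries and keeps $Rx$ for each row $x$. Then $\langle Rx_1,Rx_2\rangle/k$ is unbiased for $a=\langle x_1,x_2\rangle$, with variance $(\|x_1\|^2\|x_2\|^2+a^2)/k$.

Storing a few more numbers per row can reduce this variance considerably. This paper determines how large the reduction can be.

### A. RELATED LITERATURE

Li, Hastie and Church [2] combined stored norms with a maximum likelihood estimator (MLE). Kang and Wong [3] used an extra vector for sign random projections. Li, Kuang, Li and Kang [1] treated ordinary random projections with any number of extra vectors.

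More recently, Kang et al. [4] proved that optimal control variates match the asymptotic variance of the MLE in a class of exponential families. They stress that the optimal weights depend on the unknown quantity, and that substituting estimates invalidates the variance calculation. Their remedy is an iteration converging to the MLE, whose variance formula is again asymptotic.

A second line of work changes the random matrix. Orthogonal rows improve the ordinary estimate [5]. The OPORP sketch [6] estimates a cosine $\rho$ with leading-order variance $\frac{p-k}{k(p-1)}(1-\rho^2)^2$, less a coordinate-dependent term that is negligible for spread-out vectors. For $n=0$, our estimator has the same first-order gain $1-k/p$, together with the smaller factor $(1-\rho^2)^2/(1+\rho^2)$.

For independent Gaussian rows, the underlying problem is to estimate a correlation when the variances are known. A class of unbiased estimators for that problem appears in [7], whose abstract reports variances for sample sizes $1$ and $3$ and in the large-sample limit.

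### B. IMPROVING RANDOM PROJECTIONS BY USING EXTRA VECTORS

Let $w_1,\dots,w_n$ be orthonormal extra vectors, chosen independently of $R$. For each row $x$, store $Rx$, $\|x\|$ and all $\langle x,w_l\rangle$. Let $A$ be the Gram matrix of $x_1,x_2,w_1,\dots,w_n$, and put
$$\Delta_0=\|x_1\|^2\|x_2\|^2-a^2,\qquad s_l=\max_{i=1,2}\frac{\langle x_i,w_l\rangle^2}{\|x_i\|^2}.$$
We state the main results of [1] in the form given by their proofs. A prime denotes a derivative in $a$.

**Proposition 1 ([1], Lemma 4, Theorems 6 and 9):** If $|A|\ne0$, the MLE $\hat a$ is a root of a cubic polynomial, and its asymptotic variance is
$$\frac1k\Big(\frac1{|A|}+\frac{((\log|A|)')^2}2\Big)^{-1}\le\frac1k\Big(\frac1{\Delta_0\prod_l(1-s_l)}+\frac{((\log|A|)')^2}2\Big)^{-1}.\tag{I.1}$$

### C. FROM ASYMPTOTIC VARIANCE TO GUARANTEES AT FINITE $k$

Proposition 1 does not bound the error at any particular $k$. Its likelihood also ignores the fact that $R$ is known, so efficiency of the MLE does not exclude a better estimator. Finally, it does not say which extra vectors are best: the singular vectors used in [1] are motivated heuristically.

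### D. OUR RESULTS

Theorem 6 replaces Proposition 1 by a finite-sample bound for an explicit unbiased estimator, and Theorem 8 gives a lower bound. Together they show that the optimal guarantee is
$$\frac Vk\Big(1-\frac kd\Big)\Big(1+O\Big(\frac1k+\frac1{d-k}\Big)\Big),$$
where $V/k$ is the left side of (I.1). Theorem 7 gives a probability bound, a direction left for future work in [1]. Theorem 9 concerns the choice of extra vectors. All proofs are in the appendices.

### E. NOTATION

- $\mathcal S$ is the span of the extra vectors, $P$ is the orthogonal projector onto $\mathcal S$, $Q=I-P$, and $d=p-n$.
- $r_i=\|Qx_i\|^2$ and $c=\langle Px_1,Px_2\rangle$. These are determined by stored values.
- $b=a-c$, and $\rho=b/\sqrt{r_1r_2}$ is the cosine between the residuals $Qx_1,Qx_2$.
- $\theta_1=(1+\rho)/2$ and $\theta_2=(1-\rho)/2$.
- Except in sums over the dataset, $(i,j)$ stands for $(1,2)$ or $(2,1)$.
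- With $V=0$ when $r_1r_2=0$, we set
$$V=V_{\mathcal S}(x_1,x_2)=\frac{(r_1r_2-b^2)^2}{r_1r_2+b^2}=r_1r_2\frac{(1-\rho^2)^2}{1+\rho^2}.\tag{I.2}$$

## II. UNBIASED ESTIMATION

We begin by identifying the benchmark. It is the variance formula of [2], applied to the residuals.

**Lemma 2:** Suppose $|A|\neq0$. The left side of (I.1) equals $V/k$. The ratio of the right side to the left side can be arbitrarily large.

Thus a bound in terms of $V$ avoids the loss in the product $\prod_l(1-s_l)$.

### A. A CLOSED-FORM ESTIMATOR

Assume $2\le k\le d$ and $r_1r_2>0$. We remove the extra vectors from each projection and then whiten it:
$$z_i=\frac{(RQR^T)^{-1/2}RQx_i}{\sqrt{r_i}},\qquad z_\pm=\frac{z_1\pm z_2}2.\tag{II.1}$$
The estimator uses two statistics:
$$X_1=\frac dk\|z_+\|^2,\qquad X_2=\frac{d-1}{k-1}\Big(\|z_-\|^2-\frac{\langle z_+,z_-\rangle^2}{\|z_+\|^2}\Big).\tag{II.2}$$
The subtraction in $X_2$ makes them independent. This is an instance of the triangular decomposition of a matrix Beta variable [8].

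**Lemma 3:** Suppose $|\rho|<1$ and $2\le k<d$. Then $X_i=\theta_iU_i$, where $U_i=B_i/\mathbb EB_i$ and
$$B_1\sim\mathrm{Beta}\Big(\frac k2,\frac{d-k}2\Big),\qquad B_2\sim\mathrm{Beta}\Big(\frac{k-1}2,\frac{d-k}2\Big)$$
are independent.

Both $X_1$ and $1-X_2$ are therefore unbiased for $\theta_1$. Their best linear combination depends on $\theta_1$, and estimating its weights introduces bias. The correction terms below remove this bias exactly.

**Definition 4:** Put
$$h_1=\frac2k,\quad h_2=\frac2{k-1},\quad g_1=\frac2d,\quad g_2=\frac2{d-1},$$
$$\omega_i=\frac{X_j^2}{X_1^2+X_2^2},\qquad\phi_i=\omega_i(1+2h_j\omega_j),\qquad\chi_i=2\omega_1\omega_2\big(1+2h_j(\omega_j-\omega_i)\big).$$
Define
$$\tilde\theta=X_1(\phi_1-g_1\chi_1)-X_2(\phi_2-g_2\chi_2)+\phi_2-h_2\chi_2,$$
$$\tilde a=c+\sqrt{r_1r_2}\,(2\tilde\theta-1).\tag{II.3}$$
If $z_+=0$, set $\tilde\theta=0$. If $r_1r_2=0$, set $\tilde a=c$.

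The construction uses the Stein identity for the Beta distribution [9]. Building control variates from Stein operators is an established idea [10]. Here each of two Stein operators contains the unknown parameter, and we combine them so that it cancels.

**Lemma 5:** For all $2\le k\le d$ and all $x_1,x_2$, we have $\mathbb E\tilde a=a$. If $V=0$ or $k=d$, then $\tilde a=a$ almost surely. Otherwise, with $\kappa_i=h_i-g_iU_i=h_i(1-B_i)$,
$$\operatorname{Var}(\tilde\theta)=\sum_{i=1}^2\theta_i^2\,\mathbb E[\kappa_iU_i\phi_i^2]+\mathbb E\big[(\theta_1\kappa_1\chi_1-\theta_2\kappa_2\chi_2)^2\big].\tag{II.4}$$

### B. THE BEHAVIOR OF $\operatorname{Var}(\tilde a)$

The difficulty in using (II.4) is that $V$ vanishes quadratically as $|\rho|\to1$. The cost of estimating the weights must vanish at the same rate. Our main theorem shows that it does.

**Theorem 6:** For any extra vectors chosen independently of $R$, any $x_1,x_2$, and any $8\le k\le d$, the estimator $\tilde a$ is unbiased and
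$$\operatorname{Var}(\tilde a)\le V\Big(\frac1{k-7}-\frac1{d-7}\Big).\tag{II.5}$$

No nonsingularity assumption is needed. In every dimension, the true variance of $\tilde a$ is at most the asymptotic variance of the MLE with seven fewer projections.

If $V>0$ and $k(k-7)>7(d-7)$, the bound is strictly below $V/k$, and hence below both sides of (I.1). It decreases to zero as $n+k$ approaches $p$.

The same variance governs the tails.

**Theorem 7:** Let $2\le k\le d$ and $t\ge1$, and suppose that
$$\varepsilon=2\sqrt{t\Big(\frac1{k-1}-\frac1{d-1}\Big)}+\frac{2t}{k-1}\le\frac14.$$
Then
$$\Pr\Big(|\tilde a-a|>\sqrt{V/2}\;\varepsilon(1+8\varepsilon)\Big)\le6e^{-t}.\tag{II.6}$$

The first term of the threshold is the Gaussian value $\sqrt{2tV(\frac1{k-1}-\frac1{d-1})}$. Taking $t=\log(3q^2/\delta)$ covers all pairs of rows with probability $1-\delta$, each with its own $V$.

### C. OPTIMALITY

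We now allow a much larger class of methods. A *$k$-measurement procedure* is given $\mathcal S$, $Px_1$, $Px_2$, $r_1$ and $r_2$. It chooses $k$ vectors one at a time, possibly using randomness and earlier answers. For each vector it receives the inner products with $x_1$ and $x_2$. It then returns an arbitrary estimate $\check a$.

This class contains $\hat a$, $\tilde a$, and every estimator based on a sparse, orthogonal or hashed linear sketch with $k$ rows.

**Theorem 8:** Let $k\ge1$, $d\ge k+6$, and
$$\gamma=\frac{d-k-5}{k(d-3)}.$$
Fix $\mathcal S$, $Px_1,Px_2$, $r_1,r_2>0$, and $-1\le\rho_0<\rho_1\le1$. Suppose a $k$-measurement procedure satisfies $\mathbb E(\check a-a)^2\le CV$ for all pairs with these stored values and with $\rho_0<\rho<\rho_1$. Then
$$C\ge\gamma\Big(1+\sqrt\gamma\,\frac{2-\rho_0^2-\rho_1^2}{\rho_1-\rho_0}\Big)^{-2}.\tag{II.7}$$
In particular, a guarantee valid for all $\rho$ requires $C\ge\gamma$.

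For example, take $d=1024$ and $k=256$. Theorem 6 guarantees $0.777\,V/k$, and no procedure can guarantee $0.747\,V/k$.

Since $\gamma\le1/k$, even knowing that $\rho$ lies in an interval of length much larger than $k^{-1/2}$ gives no first-order gain. The lower bound is a worst case over residual directions, so it does not exclude gains on data with further structure, such as sparsity.

## III. IMPLEMENTATION

### A. COMPUTATIONAL COST

**Procedure 1: Preprocessing**

1. Form $RQR^T=RR^T-\sum_l(Rw_l)(Rw_l)^T$ and its inverse square root.
2. For each row $x$, compute $r=\|x\|^2-\sum_l\langle x,w_l\rangle^2$ and $RQx=Rx-\sum_l\langle x,w_l\rangle Rw_l$.
3. Store $r$, the numbers $\langle x,w_l\rangle$, and the vector $z$ from (II.1).

**Procedure 2: Estimating one inner product**

1. Compute $c$, $X_1$ and $X_2$.
2. Return (II.3).

Procedure 1 adds a one-time cost of $O(k^2p+qk(k+n))$ to the preprocessing of [1].

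| | MLE of [1] | Estimator (II.3) |
|---|---|---|
| Numbers stored per row | $k+n+1$ | $k+n+1$ |
| Time per pair | $O(k+n^2)$, with root finding | $O(k+n)$, closed form |
| Unbiasedness | asymptotic | exact |
| Variance | $V/k$, asymptotically | at most $V\big(\frac1{k-7}-\frac1{d-7}\big)$ |

### B. CHOOSING THE EXTRA VECTORS

By Theorem 6, the total squared error over the dataset is controlled by
$$\mathcal V(\mathcal S)=\sum_{i,j=1}^qV_{\mathcal S}(x_i,x_j).$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M^TM$, padded with zeros. Let $\mathcal S_n$ be spanned by the top $n$ right singular vectors. This is the choice used in [1], and it parallels deflation in trace estimation [11].

**Theorem 9:** Let $n<p$, and let $\mathcal V_n^*$ be the infimum of $\mathcal V$ over all $n$-dimensional subspaces.

1. For every dataset, $\mathcal V(\mathcal S_{n+1})\le\mathcal V_n^*$.
2. If $\lambda_{n+2}>0$ and $\varrho=(\sum_{l>n}\lambda_l)^2/\sum_{l>n}\lambda_l^2$, then
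$$\mathcal V(\mathcal S_n)\le\frac{\varrho+1}{\varrho-1}\,\mathcal V_n^*.$$
3. For $n\ge1$ and $p\ge n+2$, no constant $C$ gives $\mathcal V(\mathcal S_n)\le C\,\mathcal V_n^*$ for all datasets of unit vectors.

So singular vectors are nearly optimal when the remaining spectrum is spread out. For any spectrum, storing one more number per row removes the need to search over subspaces.

## IV. CONCLUSION AND FUTURE WORK

We have replaced the cubic equation and asymptotic bound of [1] by an unbiased formula with finite-sample variance and tail bounds. Its variance guarantee is optimal to first order whenever $k$ and $d-k$ are large.

We do not claim that the constants $7$ and $5$ are best possible, and we report no experiments. It remains open whether exact unbiasedness and a bound like (II.5) can be obtained with sparse or fast projection matrices.

## APPENDIX A
## PROOF OF LEMMA 2

1\. The Schur complement of the identity block in $A$ is the Gram matrix of $Qx_1,Qx_2$. Hence $|A|=r_1r_2-b^2$ and $|A|'=-2b$, so
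$$\frac1{|A|}+\frac{((\log|A|)')^2}2=\frac{r_1r_2+b^2}{(r_1r_2-b^2)^2}=\frac1V.$$

2\. Let $x_1,x_2$ be unit vectors with disjoint supports and $N\ge2$ equal nonzero entries each. As extra vectors, take all but one of the coordinate vectors in each support. Then $b=0$ and $r_i=s_l=1/N$. The left side of (I.1) is $N^{-2}/k$, while the right side is $(1-1/N)^{2N-2}/k\ge e^{-2}/k$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

1\. Identify $\mathcal S^\perp$ with $\mathbb R^d$. The restriction of $(RQR^T)^{-1/2}R$ to this space has orthonormal rows, and its law is invariant under right multiplication by orthogonal matrices. It is therefore distributed as the first $k$ rows of a Haar orthogonal matrix.

Put $y_i=Qx_i/\sqrt{r_i}$. The vectors $(y_1\pm y_2)/2$ are orthogonal, with squared lengths $\theta_1,\theta_2$. We may thus write
$$(z_+,z_-)=(\sqrt{\theta_1}\,\Pi u_1,\sqrt{\theta_2}\,\Pi u_2),\tag{B.1}$$
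where $(u_1,u_2)$ is a uniform orthonormal pair and $\Pi$ keeps the first $k$ coordinates.

2\. The squared projection of a uniform unit vector in $\mathbb R^d$ onto a $k$-dimensional subspace has law $\mathrm{Beta}(k/2,(d-k)/2)$. This gives the claim for $B_1=\|\Pi u_1\|^2$.

Given $u_1$, the vector $u_2$ is uniform on the unit sphere of $u_1^\perp$. Let $B_2$ be its squared projection onto $(\mathbb R^k\times\{0\})\cap u_1^\perp$, which almost surely has dimension $k-1$. The bracket in (II.2) equals $\theta_2B_2$. The conditional law of $B_2$ is $\mathrm{Beta}((k-1)/2,(d-k)/2)$. It does not depend on $u_1$, which proves independence. ∎

## APPENDIX C
## PROOF OF LEMMA 5

1\. If $r_1r_2=0$ or $\rho=-1$, the conventions give $\tilde a=a$. If $\rho=1$, then $X_2=0<X_1$ almost surely, and $\tilde\theta=1$. Assume now that $V>0$. If $k=d$, then $X_i=\theta_i$, and we put $U_i=1$ and $\kappa_i=0$.

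2\. Write $\partial_i=U_i\,\partial/\partial U_i$. Direct differentiation gives
$$\partial_j\omega_i=-\partial_i\omega_i=2\omega_1\omega_2,\qquad\phi_i=(1+h_j\partial_j)\omega_i,\qquad\chi_i=\partial_j\phi_i=-\partial_i\phi_i.$$
Since $\partial_1$ and $\partial_2$ commute,
$$\sum_i(\phi_i-h_i\chi_i)=(1+h_1\partial_1)(1+h_2\partial_2)(\omega_1+\omega_2)=1.\tag{C.1}$$
Define $\delta_if=(U_i-1)f-\kappa_i\partial_if$. Then
$$\delta_i\phi_i=U_i(\phi_i-g_i\chi_i)-(\phi_i-h_i\chi_i).$$
By (C.1) and $\theta_1+\theta_2=1$,
$$\tilde\theta-\theta_1=\theta_1\delta_1\phi_1-\theta_2\delta_2\phi_2.\tag{C.2}$$
This vanishes if $k=d$, so assume $k<d$.

3\. Let $(\alpha,\beta)$ be the parameters of $B_i$, so that $h_i=1/\alpha$ and $g_i=1/(\alpha+\beta)$. Integrating the derivative of $B_i^\alpha(1-B_i)^\beta f$ over $(0,1)$ gives
$$\mathbb E\,\delta_if=0\tag{C.3}$$
for smooth $f$ with $f$ and $\partial_if$ bounded. All functions used below are polynomials in the bounded variables $U_1,U_2,\omega_1$. This class is closed under $\partial_i$, so (C.3) applies. In particular, (C.2) has mean zero.

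4\. Applying (C.3) to a product gives
$$\mathbb E[F\,\delta_if]=\mathbb E[\kappa_if\,\partial_iF].\tag{C.4}$$
We also have $\partial_i\kappa_i=-g_iU_i$ and $\partial_i\delta_if=\delta_i\partial_if+U_if+g_iU_i\partial_if$. Two uses of (C.4) yield
$$\begin{aligned}\mathbb E(\delta_if)^2&=\mathbb E[\kappa_i\,\partial_if\,\partial_i(\kappa_if)]+\mathbb E[\kappa_iU_if^2]+g_i\mathbb E[\kappa_iU_if\,\partial_if]\\&=\mathbb E[\kappa_i^2(\partial_if)^2]+\mathbb E[\kappa_iU_if^2].\end{aligned}$$
Since $\partial_1$ commutes with $\delta_2$, two more uses give
$$\mathbb E[\delta_1\phi_1\,\delta_2\phi_2]=\mathbb E[\kappa_1\kappa_2\,\partial_2\phi_1\,\partial_1\phi_2]=\mathbb E[\kappa_1\kappa_2\chi_1\chi_2].$$
Squaring (C.2) and taking expectations proves (II.4). ∎

## APPENDIX D
## PROOF OF THEOREM 6

By Lemma 5 we may assume $V>0$ and $k<d$. Put $h=h_2<1/3$ and $g=g_2$, so that $h_i\le h$ and $g_i\le g$. Define
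$$\pi_i=\frac{\theta_j^2}{\theta_1^2+\theta_2^2},\qquad v=\frac{\theta_1^2\theta_2^2}{\theta_1^2+\theta_2^2},\qquad\zeta_i=\frac{U_i^2}{U_j^2}.$$
Then $\pi_1+\pi_2=1$, $\theta_i^2=v/\pi_i$, $V=8r_1r_2v$, and $\omega_i=\pi_i/(\pi_i+\pi_j\zeta_i)$.

**1. Pointwise bounds.** The definition of $\phi_i$ gives
$$\frac{\omega_i}{\omega_i+\omega_j/(1+2h_j)}\le\phi_i\le\frac{\omega_i}{\omega_i+(1-2h_j)\omega_j}.$$
Indeed, the left inequality is $(1+2h_j\omega_i)(1+2h_j\omega_j)\ge1+2h_j$, and the right one is $1-4h_j^2\omega_j^2\le1$. Hence $\phi_i=\pi_i/(\pi_i+\pi_j\xi_i)$ for some $\xi_i$ with
$$(1-2h_j)\zeta_i\le\xi_i\le\zeta_i/(1+2h_j).\tag{D.1}$$
Using $(\pi_i+\pi_j\xi_i)^2\ge4\pi_i\pi_j\xi_i$, we obtain
$$\frac{(\phi_i-\pi_i)^2}{\pi_i}=\frac{\pi_i\pi_j^2(1-\xi_i)^2}{(\pi_i+\pi_j\xi_i)^2}\le\frac{\pi_j}4\big(\xi_i+\xi_i^{-1}-2\big).\tag{D.2}$$

With $y=\omega_j-\omega_i\in[-1,1]$, we have $\chi_i=\frac12(1-y^2)(1+2h_jy)$. Therefore
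$$0\le\chi_i\le\tfrac12(1-y^2+2h|y|)\le\tfrac12(1+h^2).\tag{D.3}$$
Since $\omega_1\omega_2=(1-y^2)/4$, we also have
$$\chi_i^2\le\omega_1\omega_2\,e^{-y^2+4h|y|}\le\omega_1\omega_2\,e^{4h^2}\le\frac{\omega_1\omega_2}{1-4h^2}.$$
Convexity of $1/x$ gives $\omega_i\le\pi_i(\pi_i+\pi_j/\zeta_i)$. Multiplying this bound for the two indices yields
$$\frac{\chi_i^2}{\pi_i}\le\frac{\pi_j}{1-4h^2}\big(2\pi_1\pi_2+\pi_i^2\zeta_i+\pi_j^2\zeta_i^{-1}\big).\tag{D.4}$$

**2. Changes of measure.** Let $(\alpha_i,\beta)$ be the parameters of $B_i$. The Beta moment formula gives
$$\sigma_i^2:=\mathbb E[\kappa_iU_i]=\frac{h_i-g_i}{1+g_i},\qquad\mathbb E\kappa_i^2=h_i\sigma_i^2\frac{\beta+1}{\alpha_i+\beta}\le h\sigma_i^2.$$
Explicitly,
$$\sigma_1^2=\frac{2(d-k)}{k(d+2)}\le\sigma_2^2=\frac{2(d-k)}{(k-1)(d+1)}=:\sigma^2.$$

Let $\mathbb E_i$ and $\mathbb E_i^*$ denote expectation under the probability measures obtained by reweighting with $\kappa_iU_i$ and $\kappa_i^2$, respectively. Under them, $B_i$ has parameters $(\alpha_i+1,\beta+1)$ and $(\alpha_i,\beta+2)$. The variable $B_j$ keeps its law and remains independent of $B_i$. The moments are as follows.

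| | Mean of $U_i^2$ | Mean of $U_i^{-2}$ |
|---|---|---|
| $\mathbb E$ | $\dfrac{1+h_i}{1+g_i}$ | $\dfrac{(1-g_i)(1-2g_i)}{(1-h_i)(1-2h_i)}$ |
| $\mathbb E_i$ | $\dfrac{(1+h_i)(1+2h_i)}{(1+2g_i)(1+3g_i)}$ | $\dfrac{1+g_i}{1-h_i}$ |
| $\mathbb E_i^*$ | $\dfrac{1+h_i}{(1+2g_i)(1+3g_i)}$ | $\dfrac{1+g_i}{(1-h_i)(1-2h_i)}$ |

Note that $(1+g_i)\mathbb EU_j^2\le(1+g)(1+\sigma^2)=1+h$. Multiplying entries of the table now shows that
$$\frac{\mathbb E_i\zeta_i}{1+2h_j},\quad\frac{\mathbb E_i\zeta_i^{-1}}{1-2h_j},\quad\mathbb E_i^*\zeta_i,\quad\mathbb E_i^*\zeta_i^{-1}\quad\le\quad m:=\frac{1+h}{(1-h)(1-2h)}.\tag{D.5}$$
For the first quantity, use the upper bound $\frac{(1+h_i)(1+2h_i)}{(1-h_j)(1-4h_j^2)}$, which increases in both $h_i$ and $h_j$.

Since $\kappa_i\chi_i\ge0$, the cross term in (II.4) is nonpositive. Dropping it and expanding $\phi_i^2$ about $\pi_i$ gives
$$\operatorname{Var}(\tilde\theta)\le v\sigma^2(T_1+T_2+T_3),$$
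where
$$T_1=2\sum_i\mathbb E_i\phi_i-1,\qquad T_2=\sum_i\frac{\mathbb E_i(\phi_i-\pi_i)^2}{\pi_i},\qquad T_3=h\sum_i\frac{\mathbb E_i^*\chi_i^2}{\pi_i}.$$
From (D.1), (D.2), (D.4), (D.5) and $m\ge1$,
$$T_2\le\frac{m-1}2,\qquad T_3\le\frac{hm}{1-4h^2}.\tag{D.6}$$

**3. The term $T_1$.** Apply (C.3) to $\phi_i$ and to $U_i\phi_i$:
$$\mathbb E[U_i\phi_i]=\mathbb E[\phi_i-h_i\chi_i]+g_i\mathbb E[U_i\chi_i],$$
$$\mathbb E[(U_i-1)U_i\phi_i]=\mathbb E[\kappa_iU_i(\phi_i-\chi_i)].$$
Because $g_i(U_i-1)=h_i-g_i-\kappa_i$, the second identity is equivalent to
$$\mathbb E_i\phi_i=\mathbb E[U_i\phi_i]+\frac{g_i}{1+g_i}\mathbb E_i\chi_i.$$
Combining this with the first identity, (D.3) and $\mathbb EU_i=1$, we get
$$\mathbb E_i\phi_i\le\mathbb E[\phi_i-h_i\chi_i]+g(1+h^2).$$
Summing over $i$ and using (C.1),
$$T_1\le1+4g(1+h^2)\le1+\frac{4g}{1-3h}.$$

**4. Collecting terms.** Put $H=(1-h)(1-2h)$. By (D.6),
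$$T_2+T_3\le\frac{3h}H+\frac{4h^3(1+h)}{H(1-4h^2)}\le\frac{3h}H+\frac{6h^3}{H(1-3h)}=\frac{3h}{1-3h},$$
where we used $(1+h)(1-3h)\le1-4h^2$. Since $\operatorname{Var}(\tilde a)=4r_1r_2\operatorname{Var}(\tilde\theta)$,
$$\operatorname{Var}(\tilde a)\le\frac V2\,\sigma^2\,\frac{1+4g}{1-3h}=V\,\frac{(d-k)(d+7)}{(k-7)(d^2-1)}\le V\,\frac{d-k}{(k-7)(d-7)}.$$
This is (II.5). ∎

## APPENDIX E
## PROOF OF THEOREM 7

Again assume $V>0$ and $k<d$, and keep the notation of Appendix D. Put $\tau^2=h-g$. Then $h_i-g_i\le\tau^2$ and $\varepsilon=\tau\sqrt{2t}+ht$, so $h\le\varepsilon\le1/4$.

1\. We derive concentration from the Stein identity, in the manner of [12]. Let $G(\lambda)=\mathbb Ee^{\lambda(U_i-1)}$. By (C.3),
$$G'(\lambda)=\lambda\,\mathbb E[\kappa_iU_ie^{\lambda(U_i-1)}].$$
Now $0\le\kappa_iU_i\le(h_i-g_i)+(h_i-2g_i)(U_i-1)$ and $|h_i-2g_i|\le h$. Hence $|G'|\le|\lambda|(\tau^2G+h|G'|)$, and integration gives
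$$\log G(\lambda)\le\frac{\tau^2\lambda^2}{2(1-h|\lambda|)},\qquad|\lambda|<1/h.$$
By independence, the same bound holds for $L=\sqrt{\pi_1}(U_1-1)-\sqrt{\pi_2}(U_2-1)$.

A variable with this bound exceeds $\tau\sqrt{2t}+ht$ in absolute value with probability at most $2e^{-t}$ [13, Section 2.4]. So with probability at least $1-6e^{-t}$, each of $|L|$, $|U_1-1|$ and $|U_2-1|$ is at most $\varepsilon$. We work on this event.

2\. By (C.2),
$$\frac{\tilde\theta-\theta_1}{\sqrt v}=L+\sum_i(-1)^{i-1}(U_i-1)\frac{\phi_i-\pi_i}{\sqrt{\pi_i}}+\sum_i(-1)^{i-1}\frac{\kappa_i\chi_i}{\sqrt{\pi_i}}.$$
By (D.1) and (D.2),
$$\frac{|\phi_i-\pi_i|}{\sqrt{\pi_i}}\le\sqrt{\pi_j}\,\sinh\Big(\log\frac{1+\varepsilon}{(1-\varepsilon)\sqrt{1-2\varepsilon}}\Big)\le4\varepsilon\sqrt{\pi_j}.$$
The last step holds because the hyperbolic sine term is convex in $\varepsilon$, vanishes at $0$, and is less than $1$ at $1/4$. The first sum is therefore at most $4\sqrt2\,\varepsilon^2$ in absolute value.

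Next, $\kappa_i\le\tau^2+h\varepsilon\le\varepsilon^2$, and (D.4) gives $\chi_i^2/\pi_i\le\frac43(\frac53)^2<4$. The second sum is thus a difference of two numbers in $[0,2\varepsilon^2]$.

Hence $|\tilde\theta-\theta_1|\le\sqrt v\,(\varepsilon+8\varepsilon^2)$. Multiplying by $2\sqrt{r_1r_2}$ completes the proof. ∎

## APPENDIX F
## PROOF OF THEOREM 8

We remove adaptivity by a standard rotation argument (compare [14]). We then integrate the information inequality, following the idea of Hodges and Lehmann [15].

**1. Reduction to fixed measurements.** For a given $\rho$, let the normalized residuals be $\sqrt{\theta_1}u_1\pm\sqrt{\theta_2}u_2$, where $(u_1,u_2)$ is a uniform orthonormal pair in $\mathcal S^\perp$. The assumed error bound also holds after averaging over this pair.

Fix the random seed of the procedure. We may assume its queries are orthonormal vectors in $\mathcal S^\perp$. Components along $\mathcal S$ or along earlier queries have known answers, and a redundant query can be replaced by a new direction.

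Condition on the answers so far. The components of the residuals orthogonal to the previous queries have a Gram matrix determined by $\rho$ and those answers. Their joint law is invariant under the orthogonal group of the remaining space. This follows by induction, because conditioning on one more answer preserves invariance under the maps that fix that query.

An invariant law with a given Gram matrix is unique. So the conditional law of the next answer does not depend on which queries are chosen. For every seed, the answers are therefore equivalent to a $k\times2$ matrix $Z$ distributed as in (B.1).

Convert $\check a$ to an estimate of $\rho$, clip it to $[-1,1]$, and average over the seed. Neither of the last two steps increases the error. We obtain a bounded function $T$ with
$$\mathbb E_\rho(T(Z)-\rho)^2\le C\,W(\rho),\qquad W(\rho)=\frac{(1-\rho^2)^2}{1+\rho^2},\qquad\rho_0<\rho<\rho_1.\tag{F.1}$$

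**2. Fisher information.** Put $\ell=d-k$ and $\nu=(\ell-3)/2>1$. A $k\times2$ block $Y$ of a Haar orthogonal $d\times d$ matrix has density proportional to $\det(I-Y^TY)^\nu$ on $Y^TY\prec I$ [16, Chapter 7]. With $\Theta=\operatorname{diag}(\theta_1,\theta_2)$, the density of $Z$ is thus a constant multiple of
$$(\theta_1\theta_2)^{-(d-3)/2}\det(\Theta-Z^TZ)^\nu\,\mathbf 1\{Z^TZ\prec\Theta\}.$$
Since $\nu>1$, this is continuously differentiable in $\rho$, including at the boundary of the support.

Let $K$ be the inverse of the Gram matrix of the last $\ell$ coordinates of $u_1,u_2$. The score for $\rho$ is
$$\frac12\Big(\frac{S_1}{\theta_1}-\frac{S_2}{\theta_2}\Big),\qquad S_i=\nu K_{ii}-\frac{d-3}2.$$
Apply Appendix B with $k$ and $\ell$ exchanged. It shows that $1/K_{ii}\sim\mathrm{Beta}(\frac{\ell-1}2,\frac k2)$, and that $1/\det K$ is the product of $1/K_{22}$ and an independent $\mathrm{Beta}(\frac\ell2,\frac k2)$ variable. Hence
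$$\mathbb EK_{ii}=\frac{d-3}{\ell-3},\qquad\mathbb EK_{ii}^2=\frac{(d-3)(d-5)}{(\ell-3)(\ell-5)},\qquad\mathbb E\det K=\frac{(d-2)(d-3)}{(\ell-2)(\ell-3)}.$$
It follows that $\mathbb ES_i=0$ and $\mathbb ES_i^2=1/(2\gamma)$.

The law of $K$ is invariant under conjugation by a rotation through $\pi/4$, so $\mathbb E(K_{11}-K_{22})^2=4\,\mathbb EK_{12}^2$. This gives $3\,\mathbb E[K_{11}K_{22}]=\mathbb EK_{11}^2+2\,\mathbb E\det K$. Therefore, by convexity of $1/x$,
$$3\operatorname{Cov}(K_{11},K_{22})=\frac{k(d-3)}{\ell-3}\Big(\frac1{\ell-5}+\frac2{\ell-2}-\frac3{\ell-3}\Big)\ge0.$$
The Fisher information thus satisfies
$$I(\rho)\le\frac{\theta_1^{-2}+\theta_2^{-2}}{8\gamma}=\frac1{\gamma W(\rho)}.$$

**3. Integration.** Let $\mu(\rho)=\mathbb E_\rho T$. The derivative of the density has $L^1$ norm at most $\sqrt{I(\rho)}$, which is locally bounded. By Fubini's theorem, $\mu$ is locally absolutely continuous, and $\mu'$ is almost everywhere the covariance of $T$ with the score.

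Cauchy–Schwarz and (F.1) give $|\mu'|\le\sqrt{C/\gamma}$ on $(\rho_0,\rho_1)$. Also, (F.1) gives $|\mu(\rho)-\rho|\le\sqrt C(1-\rho^2)$. Letting $\rho$ approach the two endpoints,
$$\rho_1-\rho_0\le\sqrt{C/\gamma}\,(\rho_1-\rho_0)+\sqrt C\,(2-\rho_0^2-\rho_1^2).$$
Rearranging proves (II.7). ∎

## APPENDIX G
## PROOF OF THEOREM 9

1\. For a subspace $\mathcal S$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the residual Gram matrix $MQM^T=(b_{ij})$. Put $t=\sum\mu_l$ and $f=\sum\mu_l^2$, so that
$$\sum_{i,j}(r_ir_j\pm b_{ij}^2)=t^2\pm f.$$
Cauchy–Schwarz and the inequality $V\le r_1r_2-b^2$ give
$$F(\mu):=\frac{(t^2-f)^2}{t^2+f}\le\mathcal V(\mathcal S)\le t^2-f=2\sum_{l<l'}\mu_l\mu_{l'},\tag{G.1}$$
with $F(0)=0$.

If $\dim\mathcal S=n$, then $MM^T-MQM^T$ is positive semidefinite of rank at most $n$. Weyl's inequality gives $\mu_l\ge\lambda_{n+l}$, with equality for $\mathcal S=\mathcal S_n$.

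2\. Let $\dim\mathcal S=n$, and put $t_1=t-\mu_1$, $f_1=f-\mu_1^2$ and $e=t_1^2-f_1\ge0$. Expansion shows that
$$(t^2-f)^2-e(t^2+f)=2\mu_1^2(t_1^2+f_1)+2e(\mu_1t_1-f_1).$$
This is nonnegative because $f_1\le\mu_1t_1$. Using (G.1) for $\mathcal S$ and then for $\mathcal S_{n+1}$,
$$\mathcal V(\mathcal S)\ge e=2\sum_{2\le l<l'}\mu_l\mu_{l'}\ge2\sum_{n+2\le l<l'}\lambda_l\lambda_{l'}\ge\mathcal V(\mathcal S_{n+1}).$$
This proves part 1.

3\. On the nonnegative orthant without the origin,
$$\frac{\partial F}{\partial\mu_l}=\frac{2(t^2-f)}{(t^2+f)^2}\Big[2(t-\mu_l)(t^2+f)-(t+\mu_l)(t^2-f)\Big].$$
Since $f\ge\mu_l^2$, the bracket is at least $(t-\mu_l)^3\ge0$. Hence $\mathcal V_n^*\ge F(\lambda_{n+1},\lambda_{n+2},\dots)$. For $\mathcal S_n$, the ratio of the right end of (G.1) to its left end is $(\varrho+1)/(\varrho-1)$. This proves part 2.

4\. Let $e_1,\dots,e_p$ be the coordinate vectors. Take as rows the two vectors $e_1\cos\eta\pm e_3\sin\eta$, the vector $e_2$, and three copies of each of $e_4,\dots,e_{n+2}$.

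For small $\eta>0$, we have $\mathcal S_n=\operatorname{span}(e_1,e_4,\dots,e_{n+2})$ and $\mathcal V(\mathcal S_n)=4\sin^2\eta$. Replacing $e_1$ by $e_2$ in this span gives $\mathcal V\le2\sin^4(2\eta)$. The ratio tends to infinity as $\eta\to0$, which proves part 3. ∎
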